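\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\SOL}{\operatorname{SOL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SA}{\operatorname{SA}}
\newcommand{\Ran}{\R_{\mathrm{an}}}
\newcommand{\Rexp}{\R_{\exp}}
\newcommand{\Ranexp}{\R_{\mathrm{an},\exp}}

\title{\LARGE \bf
Optimal rates of equilibrium selection for tame monotone v-GNE problems without constraint qualifications
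}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A monotone game with shared convex constraints can have a continuum of variational equilibria, among which Tikhonov regularization selects the one of minimum norm. This paper determines how fast that equilibrium can be approached, on each fixed game, when an iteration reveals one noisy value of the pseudo-gradient and one coupling constraint. We assume no error bound, no constraint qualification and no Lipschitz continuity of the pseudo-gradient. For subanalytic data, an explicit primal algorithm that needs no tuning has mean-square error $\mathcal{O}((\log k)^\kappa/k)$. The degeneracy of the game affects $\kappa$, but not the power of $k$. For closed-form data, such as unknown formulas in $\exp$ and $\log$ with unknown real coefficients, an algorithm with unrestricted post-processing attains $\mathcal{O}(1/k)$, even if the Tikhonov path converges only logarithmically. Lower bounds for all algorithms complete the picture: $1/k$ cannot be improved, no single $\kappa$ serves all analytic games, and no polynomial rate is possible once analytic functions and the exponential are admitted together.
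\end{abstract}

\section{Introduction}\label{sec:intro}

In a generalized Nash equilibrium problem (GNEP), the players minimize individual costs under constraints that they share. The usual solution concept is the variational equilibrium (v-GNE), which solves a variational inequality (VI) over the joint feasible set \cite{facchinei2007vi}. If the pseudo-gradient is merely monotone, there may be many v-GNEs, and one has to be selected. Tatarenko and Hacker \cite{TH} combine Tikhonov regularization with a projection onto one randomly chosen linearized constraint. Under a linear error bound on the constraints, they prove mean-square convergence to the minimum-norm v-GNE $x^\dagger$. They leave the rate open, and regard the slow decay of the regularization as the cost of selection. Iusem, Jofr\'e and Thompson \cite{IJT} proved almost sure convergence of a related scheme with noisy operators, with rates for feasibility and for a gap function. Two obstacles stand in the way of a rate for $\|x^k-x^\dagger\|$.

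The first one is the bias of the regularization. The solution of the VI regularized with parameter $\varepsilon$ can be at distance $\varepsilon^{1/c}$ from $x^\dagger$ with $c$ arbitrarily large, or even at distance $1/\log(1/\varepsilon)$. Accordingly, the rates known for hierarchical VIs concern gaps and residuals, and estimates of distances rely on sharpness conditions and depend on their order \cite{SY,BCCH}. For GNEPs with nonlinear constraints, a squared distance of order $1/k$ is obtained in \cite{TLB} under strong monotonicity. With noisy gradients, the minimax and local minimax rates deteriorate with the growth exponent already for one player \cite{RS,ZCDL}.

The second obstacle appears when the constraints satisfy no qualification. Multipliers may then fail to exist, and small violations may be so profitable that they outweigh the regularization. A regularized penalty method can then converge to the wrong equilibrium (Example~\ref{ex:order}).

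\emph{Contributions.} We determine the attainable rate for the standard classes of tame (o-minimal) data, without sharpness or qualification conditions.
\begin{enumerate}
  \item For every monotone game with subanalytic, possibly nonsmooth data, Algorithm~\ref{alg:main} satisfies $\E\|x^k-x^\dagger\|^2=\mathcal{O}((\log k)^\kappa/k)$ (Theorem~\ref{thm:an}). It samples one constraint per iteration, stores a fixed number of primal vectors, and uses no constant or exponent of the game.
  \item For every o-minimal structure generated by countably many functions, one algorithm attains $\mathcal{O}(1/k)$ on all definable monotone games (Theorem~\ref{thm:closed}). This includes games with no H\"older error bound and no power series expansion of the Tikhonov path. The reason is that $x^\dagger$ is a smooth function of finitely many regularized equilibria with \emph{fixed} parameters (Lemma~\ref{lem:finite}). This result counts evaluations only; its post-processing is not efficient.
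  \item No algorithm improves the rate $1/k$, or attains one exponent $\kappa$ on all analytic games. Moreover, the two results cannot be merged: in the structure generated by the restricted analytic functions and the exponential, every algorithm converges more slowly than any power of $k$ on some game (Theorem~\ref{thm:lower}).
\end{enumerate}
All these bounds, upper and lower, concern a fixed game as $k\to\infty$. Uniform bounds do not exist (Remark~\ref{rem:uniform}).

Several ingredients are borrowed. Extrapolation along penalty and regularization paths is classical in nondegenerate problems \cite{FM,Bach}, and fractional power series are used in \cite{MSW} to compute singular solutions of analytic equations. Our clipping step is a form of Lepski's method \cite{Lepski}. Theorem~\ref{thm:closed} identifies a model in the limit, as in \cite{Cover,DP}, and Lemma~\ref{lem:finite} is in the spirit of Sontag's theorem on identification from finitely many experiments \cite{Sontag}. The lower bounds combine Baire's theorem with Le Cam's two-point method \cite[Ch.~2]{Tsybakov}.

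\section{Preliminaries and problem formulation}\label{sec:prelim}

\emph{Notation.} The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $[s]_+:=\max\{s,0\}$. For a random vector $Y$, $\|Y\|_{L^r}:=(\E\|Y\|^r)^{1/r}$. The projection onto a closed convex set $C$ is $\Pi_C$. By $\SOL(C,F)$ we denote the set of solutions of $\mathrm{VI}(C,F)$, i.e., of those $x\in C$ with $\inner{F(x)}{z-x}\ge0$ for all $z\in C$.

\subsection{Games and variational equilibria}\label{subsec:gnep}

As in \cite{TH}, player $\nu\in\{1,\ldots,n\}$ has an action $x_\nu$ in a compact interval $A_\nu$ and a cost $J_\nu(x)$ that is convex and differentiable in $x_\nu$. Let $A:=A_1\times\cdots\times A_n$ and $F:=(\partial J_\nu/\partial x_\nu)_{\nu=1}^n$. The coupling constraints define
\[
  S:=\{x\in A: g_i(x)\le0,\ i=1,\ldots,m\}.
\]

\begin{assumption}[Standing assumptions]\label{assum:standing}\leavevmode
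\begin{enumerate}
  \item[(A1)] $F$ is continuous and monotone on $A$;
  \item[(A2)] each $g_i$ is finite and convex on an open convex set containing $A$, and $S\neq\emptyset$;
  \item[(A3)] in one iteration, an algorithm chooses $y\in A$ and an index $i$, and observes $F(y)+\xi$, $g_i(y)$ and a subgradient $g_i'(y)$. Given the past and these choices, $\xi$ has mean zero and $\E\|\xi\|^4\le\sigma^4$.
\end{enumerate}
\end{assumption}

Exact evaluations correspond to $\sigma=0$. The set of v-GNEs $Z^\star:=\SOL(S,F)$ is nonempty, convex and compact, and our target is $x^\dagger:=\Pi_{Z^\star}(0)$. Let $F_\varepsilon:=F+\varepsilon I$. For $\varepsilon>0$, $\mathrm{VI}(S,F_\varepsilon)$ has a unique solution $x(\varepsilon)$, and $x(\varepsilon)\to x^\dagger$ as $\varepsilon\downarrow0$ \cite[Secs.~2.2--2.3, 12.2]{FaccPang}.

\subsection{Tame games}\label{subsec:tame}

Fix a collection $\mathcal{L}$ of real functions. A set is \emph{definable} in the structure generated by $\mathcal{L}$ if it is described by a first-order formula in $+$, $\times$, $<$, the functions of $\mathcal{L}$ and real constants. It is \emph{$\emptyset$-definable} if rational constants suffice. A map is definable if its graph is, and a game is definable if $F|_A$ and all $g_i|_A$ are. The structure is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. We use the monotonicity theorem, dimension theory and $C^1$ cell decomposition for such structures \cite[Chs.~3, 4, 7]{vdD}. Three classes will be considered.

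\emph{Subanalytic games} are those definable in the structure $\Ran$ generated by all restricted analytic functions, i.e., functions analytic near a cube $[-1,1]^e$ and set to zero outside it. They include all semialgebraic data and all data analytic near $A$, and thus both examples of \cite{TH}.

\emph{Closed-form games} are those definable in a fixed o-minimal structure generated by \emph{countably} many functions. The basic case is $\Rexp$, generated by $\exp$ \cite{Wilkie}, which contains semialgebraic functions, logarithms, real powers and $e^{-1/|s|}$. One may add the Gaussian distribution function and all parametric integrals of semialgebraic functions \cite{Speissegger,CLR}, which arise as expected costs. The real coefficients in the formulas are arbitrary.

Finally, the restricted analytic functions together with $\exp$ generate $\Ranexp$, which is also o-minimal \cite{DMM}.

\subsection{Problem statement}\label{subsec:problem}

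\begin{problem}\label{prob:main}
For each of the three classes, find the fastest decay of $\E\|x^k-x^\dagger\|^2$ that a single algorithm can achieve on every game of the class satisfying (A1)--(A3). Here $x^k\in A$ is the estimate after $k$ iterations, and the algorithm knows only $A$ and $m$.
\end{problem}

\begin{remark}[Dependence on the game]\label{rem:uniform}
On $S=[0,1]$, the games $F\equiv0$ and $F\equiv-\eta<0$ have $x^\dagger=0$ and $x^\dagger=1$, and under Gaussian noise they cannot be distinguished while $k\ll\eta^{-2}$. Hence, the constants in any rate must depend on the game. For the same reason, our results do not conflict with \cite{RS,ZCDL}, where the hard instances vary with $k$.
\end{remark}

\subsection{Penalization of the coupling constraints}\label{subsec:penalty}

Let $P(x):=\frac1{2m}\sum_{i=1}^m[g_i(x)]_+^2$. For $\varepsilon,\mu>0$, a \emph{regularized equilibrium} is a point $x\in A$ such that
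\begin{equation}\label{eq:mixed}
  \inner{F_\varepsilon(x)}{z-x}+\frac{P(z)-P(x)}{\mu}\ge0\quad\text{for all } z\in A.
\end{equation}

\begin{lemma}[Tikhonov surface]\label{lem:surface}
Under (A1)--(A2), \eqref{eq:mixed} has a unique solution $x(\varepsilon,\mu)$. It is continuous in $(\varepsilon,\mu)$, it is definable whenever the game is, and
\begin{equation}\label{eq:iterated}
  \lim_{\varepsilon\downarrow0}\,\lim_{\mu\downarrow0}\,x(\varepsilon,\mu)=x^\dagger.
\end{equation}
\end{lemma}

\begin{proof}
The solutions of \eqref{eq:mixed} are the fixed points of the continuous map $x\mapsto\operatorname{argmin}_{z\in A}\{\frac12\|z-x+F_\varepsilon(x)\|^2+P(z)/\mu\}$, so one exists by Brouwer's theorem. Adding \eqref{eq:mixed} for two solutions and using the strong monotonicity of $F_\varepsilon$ gives uniqueness. The solution map has a closed graph and values in the compact set $A$, so it is continuous. It is definable because \eqref{eq:mixed} is a first-order condition. For $z\in S$, \eqref{eq:mixed} gives $0\le P(x)/\mu\le\inner{F_\varepsilon(x)}{z-x}$. Thus, every cluster point of $x(\varepsilon,\mu)$ as $\mu\downarrow0$ lies in $S$ and solves $\mathrm{VI}(S,F_\varepsilon)$. The inner limit is therefore $x(\varepsilon)$, and \eqref{eq:iterated} follows.
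\end{proof}

\section{Main results}\label{sec:main}

\subsection{The algorithm}\label{subsec:algorithm}

Both of our methods access the game only through Algorithm~\ref{alg:inner}, which estimates one regularized equilibrium. Its penalty term moves $y^s$ in the direction of the projection onto the linearization of the sampled constraint. It is thus a penalty analogue of the explicit step of \cite{TH}, and the cost of an iteration is independent of $m$.

\begin{algorithm}[!ht]
\caption{Stochastic approximation $\SA(\varepsilon,\mu,T)$}\label{alg:inner}
\begin{algorithmic}[1]
\Require $\varepsilon,\mu\in(0,1]$; $T\ge1$; any $y^0\in A$
\For{$s=0,\ldots,T-1$}
  \State draw $i\in\{1,\ldots,m\}$ uniformly and independently
  \State $v^s\gets F(y^s)+\xi^s+\varepsilon y^s+\mu^{-1}[g_i(y^s)]_+\,g_i'(y^s)$
  \State $y^{s+1}\gets\Pi_A(y^s-\alpha_sv^s)$, with $\alpha_s:=1/(\varepsilon(s+3))$
\EndFor
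\State \Return $y^T$
\end{algorithmic}
\end{algorithm}

For subanalytic games, we extrapolate the outputs to $\varepsilon=0$ along the curves $\mu=\varepsilon^j$. For $N\ge4$, $1\le l\le N$ and $j\ge1$, let $\vartheta_l:=(2l-1)\pi/(4N)$ and
\begin{equation}\label{eq:parameters}
\begin{gathered}
  \tau_l:=\sin^2\vartheta_l,\qquad w_l:=\frac{(-1)^{l-1}}{N}\cot\vartheta_l,\\
  \varepsilon_{jl}:=(\tau_l/N)^{j!},\qquad \mu_{jl}:=\varepsilon_{jl}^{\,j},\\
  R_j:=N^{8(j+1)!+4}\,2^{-N}.
\end{gathered}
\end{equation}
The $\tau_l$ are the zeros of $T_N(1-2t)$, where $T_N$ is the Chebyshev polynomial. The $w_l$ are the values at $t=0$ of the associated Lagrange polynomials, namely $1/(2\tau_lT_N'(1-2\tau_l))$. Since $\cot\vartheta\le1/\vartheta$ and $\sin\vartheta\ge2\vartheta/\pi$ on $(0,\pi/2)$, we have $\tau_l/N\ge N^{-4}$ and
\begin{equation}\label{eq:weights}
  |w_l|\le2,\qquad \varepsilon_{jl}\mu_{jl}\ge N^{-4(j+1)!}.
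\end{equation}

\begin{algorithm}[!ht]
\caption{Extrapolated Tikhonov regularization}\label{alg:main}
\begin{algorithmic}[1]
\Require any integers $1\le j_N\le N$ with $j_N\to\infty$
\For{epochs $N=4,5,\ldots$}
  \For{$j=j_N,j_N-1,\ldots,1$}
    \State $\hat x_j\gets\sum_{l=1}^Nw_l\,\SA(\varepsilon_{jl},\mu_{jl},4^N)$
    \State\label{alg:clip} $z_j\gets\hat x_j$ if $j=j_N$; otherwise, let $z_j$ be the projection of $\hat x_j$ onto $\{z:\|z-z_{j+1}\|_\infty\le R_{j+1}\}$
  \EndFor
  \State output $\Pi_A(z_1)$
\EndFor
\end{algorithmic}
\end{algorithm}

The counter $k$ includes all iterations of all calls to Algorithm~\ref{alg:inner}. The estimate $x^k$ is the output of the last completed epoch, and is arbitrary in $A$ before the first one. Large values of $j$ give correct but noisy estimates, whereas small values give accurate estimates of a possibly wrong point. Line~\ref{alg:clip} combines them without knowing where the transition occurs. Apart from the evaluations in (A3), all operations are componentwise.

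\subsection{Auxiliary results}\label{subsec:auxiliary}

By (A1)--(A2), the following constant is finite:
\[
  M:=\sigma+\sup_{x\in A,\;i}\big(\|F(x)\|+\|x\|+[g_i(x)]_+\|g_i'(x)\|\big).
\]

\begin{lemma}\label{lem:sa}
Under (A1)--(A3), for $\varepsilon,\mu\in(0,1]$ and $T\ge1$,
\[
  \|\SA(\varepsilon,\mu,T)-x(\varepsilon,\mu)\|_{L^4}\le\frac{3M}{\varepsilon\mu\sqrt T}.
\]
\end{lemma}

\begin{proof}
Let $z:=x(\varepsilon,\mu)$, $r_s:=\|y^s-z\|$ and $\Gamma:=M/\mu$, and let $\E_s$ be the expectation given the past before step $s$. Then $\E_s\|v^s\|^4\le\Gamma^4$, and $\E_sv^s-F_\varepsilon(y^s)$ is a subgradient of $P/\mu$ at $y^s$. By (A1) and \eqref{eq:mixed},
\begin{align*}
  \inner{\E_sv^s}{y^s-z}&\ge\varepsilon r_s^2+\inner{F_\varepsilon(z)}{y^s-z}\\
  &\quad+(P(y^s)-P(z))/\mu\ \ge\ \varepsilon r_s^2.
\end{align*}
Squaring $r_{s+1}^2\le r_s^2-2\alpha_s\inner{v^s}{y^s-z}+\alpha_s^2\|v^s\|^2$, we get
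\[
  \E_sr_{s+1}^4\le(1-4\alpha_s\varepsilon)r_s^4+10\alpha_s^2\Gamma^2r_s^2+2\alpha_s^4\Gamma^4.
\]
Now $10\alpha_s^2\Gamma^2r_s^2\le\alpha_s\varepsilon r_s^4+25\alpha_s^3\Gamma^4/\varepsilon$ and $\alpha_s\le1/\varepsilon$, so that
\[
  \E r_{s+1}^4\le\frac{s}{s+3}\,\E r_s^4+\frac{27(\Gamma/\varepsilon)^4}{(s+3)^3}.
\]
Multiplying by $(s+1)(s+2)(s+3)$ and summing over $s<T$ gives $\E r_T^4\le27(\Gamma/\varepsilon)^4/T^2$.
\end{proof}

The next lemma is a version of Puiseux's theorem with parameters, a known type of result in subanalytic geometry. The Appendix derives the form that we need from \cite{DMM}.

\begin{lemma}[Expansion on a cusp]\label{lem:cusp}
Let $f:(0,1)^d\to\R^n$ be bounded, continuous and definable in $\Ran$. There are integers $p,q\ge1$ and a convergent power series $\Phi$ such that $f(\delta)=\Phi(u)$ for all sufficiently small $u_1,\ldots,u_d>0$, where
\begin{equation}\label{eq:chart}
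  \delta_1=u_1^q,\qquad\delta_i=\delta_{i-1}^{\,p}\,u_i^q\quad(2\le i\le d).
\end{equation}
\end{lemma}

\begin{lemma}[Extrapolation]\label{lem:extrapolation}
Let a subanalytic game satisfy (A1)--(A2). Let $p,q$ be given by Lemma~\ref{lem:cusp} for $f=x(\cdot,\cdot)$, and $j_0:=\max\{q,p+1\}$. There is $N_0$ such that, for all $N\ge N_0$ and all $j\ge j_0$,
\[
  \Big\|\sum_{l=1}^Nw_l\,x(\varepsilon_{jl},\mu_{jl})-x^\dagger\Big\|_\infty\le2^{-N}.
\]
\end{lemma}

\begin{proof}
Letting first $u_2$ and then $u_1$ tend to zero, \eqref{eq:iterated} gives $\Phi(0)=x^\dagger$. Choose $\rho\in(0,1)$ such that the identity of Lemma~\ref{lem:cusp} holds on $(0,\rho]^2$, $\Phi$ is holomorphic near the closed complex polydisc of radius $\rho$, and $\|\Phi-x^\dagger\|_\infty\le1$ on this polydisc. For $N\ge3/\rho$ and $j\ge j_0$, let
\[
  \psi(t):=\Phi\big((t/N)^{j!/q},\,(t/N)^{(j-p)j!/q}\big)-x^\dagger.
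\]
Both exponents are positive integers. Hence, $\psi$ is holomorphic near $\{|t|\le3\}$, $\|\psi\|_\infty\le1$ there, $\psi(0)=0$, and $\psi(\tau_l)=x(\varepsilon_{jl},\mu_{jl})-x^\dagger$. With $\omega(t):=\prod_l(t-\tau_l)$, the residue theorem gives
\[
  \psi(0)-\sum_lw_l\psi(\tau_l)=\frac1{2\pi\mathrm{i}}\oint_{|t|=3}\frac{\omega(0)\,\psi(t)}{\omega(t)\,t}\,dt.
\]
Since $|\omega(0)|\le1$, $|\omega(t)|\ge2^N$ on the circle, and $\sum_lw_l=1$, the claim follows.
\end{proof}

It is essential that $N_0$ does not depend on $j$. For fixed $j$, the bias is exponentially small in $N$, while the parameters in \eqref{eq:weights} are only polynomially small.

\subsection{The rate for subanalytic games}\label{subsec:an}

\begin{theorem}\label{thm:an}
For every subanalytic game satisfying (A1)--(A3), there are $C,\kappa>0$ such that Algorithm~\ref{alg:main} satisfies
\[
  \E\|x^k-x^\dagger\|^2\le C\,\frac{(\log k)^\kappa}{k},\qquad k\ge2.
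\]
Moreover, $\|x^k-x^\dagger\|^2=\mathcal{O}((\log k)^\kappa/k)$ almost surely. The exponent $\kappa$ depends only on $j_0$ in Lemma~\ref{lem:extrapolation}.
\end{theorem}

\begin{proof}
Since $A$ is bounded, it suffices to consider epochs with $N\ge N_0$ and $j_N\ge j_0$.

\emph{Step~1.} Let $e_j:=\|\hat x_j-x^\dagger\|_\infty$ and $C_1:=1+6M$. For $j\ge j_0$, Lemmas~\ref{lem:sa} and~\ref{lem:extrapolation} and \eqref{eq:weights} give
\[
  \|e_j\|_{L^4}\le C_1N^{4(j+1)!+1}\,2^{-N}.
\]
Let $W_N:=\sum_{j=j_0}^{j_N}[e_j-R_j]_+$. As $[e_j-R_j]_+\le e_j^2/R_j$,
\begin{equation}\label{eq:W}
  \|W_N\|_{L^2}\le\sum_{j=j_0}^{j_N}\frac{\|e_j\|_{L^4}^2}{R_j}\le\frac{C_1^2}{N}\,2^{-N}.
\end{equation}

\emph{Step~2.} Let $\Delta_j:=\|z_j-x^\dagger\|_\infty$. The projection in line~\ref{alg:clip} is componentwise, so it is nonexpansive for $\|\cdot\|_\infty$, and it moves $x^\dagger$ by $[\Delta_{j+1}-R_{j+1}]_+$. Hence, $\Delta_j\le e_j+[\Delta_{j+1}-R_{j+1}]_+$ for $j<j_N$, and so
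\[
  [\Delta_j-R_j]_+\le[e_j-R_j]_++[\Delta_{j+1}-R_{j+1}]_+.
\]
Since $\Delta_{j_N}=e_{j_N}$, induction gives $\Delta_{j_0}\le R_{j_0}+W_N$. For $j<j_0$, we have $\|z_j-z_{j+1}\|_\infty\le R_{j+1}\le R_{j_0}$, whatever $\hat x_j$ is. Therefore,
\begin{equation}\label{eq:epoch}
  \|\Pi_A(z_1)-x^\dagger\|_\infty\le\Delta_1\le j_0R_{j_0}+W_N.
\end{equation}

\emph{Step~3.} Epoch $N$ takes between $4^N$ and $N^24^N$ iterations. If it is the last one completed at time $k$, then $4^N\le k\le9N^24^N$. With \eqref{eq:W} and \eqref{eq:epoch}, this proves the mean-square bound for $\kappa:=16(j_0+1)!+10$, a value that we have not optimized. By \eqref{eq:W}, $\sum_N\E(2^NW_N)^2<\infty$. Thus, $W_N=o(2^{-N})$ almost surely, which gives the second claim.
\end{proof}

\subsection{The rate for closed-form games}\label{subsec:closed}

Outside $\Ran$, Lemma~\ref{lem:cusp} fails (Example~\ref{ex:flat}). We replace linear extrapolation by an exact nonlinear formula, which the algorithm has to discover. Throughout this subsection, an o-minimal structure generated by countably many functions is fixed.

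Let $Q:=(0,1)^2$. List the rational points $\pi_l=(\varepsilon_l,\mu_l)$, $l\ge1$, of $Q$ by increasing least common denominator, so that $\varepsilon_l\mu_l\ge(l+1)^{-2}$. A \emph{family} is a bounded $\emptyset$-definable map $X:\Theta\times Q\to\R^n$, with $\Theta\subseteq\R^d$ and $d\ge0$, all of whose members $X(\theta,\cdot)$ are continuous. By the monotonicity theorem,
\[
  L(\theta):=\lim_{\varepsilon\downarrow0}\,\lim_{\mu\downarrow0}\,X(\theta,\varepsilon,\mu)
\]
exists, and $L$ is $\emptyset$-definable. A \emph{model} is a pair $(X,r)$ of a family and an integer $r\ge1$ such that $\Theta$ is compact, $X$ is continuous on $\Theta\times Q$, and, for some $\Lambda$ and all $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:model}
  \|L(\theta)-L(\theta')\|\le\Lambda\max_{l\le r}\|X(\theta,\pi_l)-X(\theta',\pi_l)\|.
\end{equation}
There are countably many formulas, and hence countably many models.

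\begin{lemma}[Finite determination]\label{lem:finite}
For every definable game satisfying (A1)--(A2), the map $x(\cdot,\cdot)$ on $Q$ is a member of some model.
\end{lemma}

\begin{proof}
\emph{Step~1.} In a formula defining $x(\cdot,\cdot)$, replace the real constants by variables. Keep those values of the variables for which it defines a continuous map on $Q$ bounded by a fixed large integer. This is a family containing $x(\cdot,\cdot)$. Among all such families, take one with minimal $d$, and write $x(\cdot,\cdot)=X(\theta^\star,\cdot)$. If $d=0$, then $(X,1)$ is a model, so let $d\ge1$.

The point $\theta^\star$ lies in no $\emptyset$-definable set of dimension less than $d$. Otherwise, it would lie in a $\emptyset$-definable cell of $\Theta$ on which a projection to fewer coordinates is injective, and we could reduce $d$. By $C^1$ cell decomposition, it follows that
\begin{enumerate}
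  \item[(G)] every $\emptyset$-definable set containing $\theta^\star$ is a neighborhood of $\theta^\star$, and every $\emptyset$-definable map on such a set is $C^1$ near $\theta^\star$.
\end{enumerate}
For a bounded definable map with continuous members, there is a finite definable partition of $\Theta$ over each piece of which the map is jointly continuous \cite[Ch.~6, Sec.~2]{vdD}. Thus, the $\emptyset$-definable set of those $\theta$ for which $X$ is discontinuous at some point of $\{\theta\}\times Q$ has dimension less than $d$. By (G), we can shrink $\Theta$ to an open rational box on which $X$ is jointly continuous.

\emph{Step~2.} The scalar functions $X_\nu(\cdot,\pi_l)$ are $\emptyset$-definable, since $\pi_l$ is rational. By (G), each is $C^1$ near $\theta^\star$. Let $d'$ be the dimension of the span of all their gradients at $\theta^\star$. Choose $d'$ of them with independent gradients, and complete them by $d-d'$ coordinates of $\theta$ to a $\emptyset$-definable local diffeomorphism. We use it as the new parameter $\theta=(v,w)\in\R^{d'}\times\R^{d-d'}$. The new family still has $d$ parameters, so Step~1 applies to it. By the definition of $d'$,
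\begin{equation}\label{eq:dw}
  \partial_wX(\theta^\star,\pi_l)=0\quad\text{for all } l.
\end{equation}

\emph{Step~3.} Suppose that $d'<d$. Let $U\subseteq\Theta\times Q$ be the set of points near which $X$ is $C^1$. It is open, dense and $\emptyset$-definable. Consider the $\emptyset$-definable set of those $\theta$ for which $\partial_wX(\theta,\pi)=0$ whenever $(\theta,\pi)\in U$. It contains $\theta^\star$, by \eqref{eq:dw} and the density of the $\pi_l$. By (G), we may shrink the box $\Theta$ so that $\partial_wX=0$ on $U$.

The complement of $U$ has dimension less than $d+2$. Hence, among the segments of $\Theta\times Q$ parallel to a given $w$-axis, those that meet it in finitely many points are dense. The continuous map $X$ is constant on these segments, and therefore does not depend on $w$. Fixing a rational $w$, we obtain a family with $d'$ parameters that contains $x(\cdot,\cdot)$, contrary to the minimality of $d$.

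\emph{Step~4.} Thus $d'=d$, and each coordinate of $\theta$ is one of the numbers $X_\nu(\theta,\pi_l)$, $l\le r$, for some $r$. By (G), $L$ is $C^1$ near $\theta^\star$, hence Lipschitz on a closed rational box around $\theta^\star$. Restricting $X$ to this box gives \eqref{eq:model}.
\end{proof}

\begin{theorem}\label{thm:closed}
For every o-minimal structure generated by countably many functions, there is an algorithm, accessing the game only through Algorithm~\ref{alg:inner}, such that every definable game satisfying (A1)--(A3) has
\[
  \E\|x^k-x^\dagger\|^2=\mathcal{O}(1/k).
\]
\end{theorem}

\begin{proof}
\emph{Step~1.} Enumerate the models as $(X_j,r_j)$, with parameter sets $\Theta_j$ and limit maps $L_j$. In epoch $N\ge1$, compute
\[
  \hat y_l:=\SA\big(\varepsilon_l,\mu_l,\lceil4^N/l^2\rceil\big),\qquad l=1,\ldots,N.
\]
This takes between $4^N$ and $2\cdot4^N$ iterations. Accept model $j\le N$ if $r_j\le N$ and
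\[
  \min_{\theta\in\Theta_j}\max_{l\le N}\|X_j(\theta,\pi_l)-\hat y_l\|\le2^{-N/4}.
\]
For the first accepted $j$, let $\hat\theta$ be the lexicographically smallest minimizer of $\max_{l\le r_j}\|X_j(\theta,\pi_l)-\hat y_l\|$ over $\Theta_j$, and output $\Pi_A(L_j(\hat\theta))$. If no model is accepted, output any point of $A$.

\emph{Step~2.} By Lemma~\ref{lem:sa},
\begin{equation}\label{eq:yl}
  \|\hat y_l-x(\pi_l)\|_{L^4}\le3M(l+1)^3\,2^{-N}.
\end{equation}
Let $\Omega_N$ be the event that $\|\hat y_l-x(\pi_l)\|\le2^{-N/4}$ for all $l\le N$. By Markov's inequality, its complement has probability $\mathcal{O}(N^{13}8^{-N})=o(4^{-N})$.

By Lemma~\ref{lem:finite}, there is a first model $j^\star$ that contains $x(\cdot,\cdot)$, say with parameter $\theta^\star$. For large $N$, it is accepted on $\Omega_N$. Let $j<j^\star$. Every member of $X_j$ differs from $x(\cdot,\cdot)$ at some $\pi_l$, since both maps are continuous. As $\Theta_j$ is compact and $X_j$ is continuous, there are $l_0$ and $\eta>0$ with $\max_{l\le l_0}\|X_j(\theta,\pi_l)-x(\pi_l)\|\ge\eta$ for all $\theta\in\Theta_j$. So model $j$ is rejected on $\Omega_N$ once $N\ge l_0$ and $2\cdot2^{-N/4}<\eta$.

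\emph{Step~3.} For large $N$, model $j^\star$ is therefore selected on $\Omega_N$. By \eqref{eq:iterated}, $L_{j^\star}(\theta^\star)=x^\dagger$. Hence, \eqref{eq:model} and the choice of $\hat\theta$ give, on $\Omega_N$,
\[
  \|L_{j^\star}(\hat\theta)-x^\dagger\|\le2\Lambda\max_{l\le r_{j^\star}}\|\hat y_l-x(\pi_l)\|.
\]
Outside $\Omega_N$, the error is at most the diameter of $A$. Since $r_{j^\star}$ does not depend on $N$, \eqref{eq:yl} shows that the mean-square error of epoch $N$ is $\mathcal{O}(4^{-N})=\mathcal{O}(1/k)$.
\end{proof}

\begin{remark}[Other selection criteria]\label{rem:hierarchy}
Let $F_1=F,F_2,\ldots,F_h$ be definable, satisfy (A1) and be observed as in (A3). Let $Z_0:=S$ and $Z_i:=\SOL(Z_{i-1},F_i)$. For instance, $Z_2$ may consist of the v-GNEs that minimize a convex social cost. Both theorems hold for the target $\Pi_{Z_h}(0)$. Indeed, put $\mu:=\delta_{h+1}$ and replace $F_\varepsilon$ by
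\[
  F_1+\delta_h\big(F_2+\cdots+\delta_2(F_h+\delta_1I)\cdots\big),
\]
which is strongly monotone with modulus $\varepsilon:=\delta_1\cdots\delta_h$. If $G$ is monotone and $H$ is strongly monotone, both continuous, the solution of $\mathrm{VI}(Z,G+\delta H)$ tends to that of $\mathrm{VI}(\SOL(Z,G),H)$ as $\delta\downarrow0$. Hence, the target is the limit as $\delta_{h+1},\ldots,\delta_1$ tend to zero in this order. For Theorem~\ref{thm:an}, use Lemma~\ref{lem:cusp} with $d=h+1$, take $\delta_i:=(\tau_l/N)^{j!\,j^{i-1}}$, and replace $(j+1)!$ by $j!(1+j+\cdots+j^h)$. For Theorem~\ref{thm:closed}, take $Q:=(0,1)^{h+1}$, which only changes the power of $l+1$ in \eqref{eq:yl}.
\end{remark}

\subsection{Lower bounds}\label{subsec:lower}

An algorithm is now any measurable, possibly randomized rule for choosing queries and estimates from past observations. The obstructions already occur with one player and a unique equilibrium.

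\begin{theorem}\label{thm:lower}
Let $A=[-\frac12,\frac12]$, $m=1$ and $g_1\equiv-1$, and let the noise terms be independent standard Gaussian variables. Fix any algorithm, and write $\mathcal{E}_k:=\E|x^k-x^\dagger|^2$. There are continuous, strictly increasing pseudo-gradients of the following kinds.
\begin{enumerate}
  \item\label{low:affine} An affine $F$ with $\limsup_kk\,\mathcal{E}_k>0$.
  \item\label{low:an} For each $\kappa>0$, an $F$ that is analytic near $A$, with $\limsup_kk(\log k)^{-\kappa}\mathcal{E}_k=\infty$.
  \item\label{low:anexp} An $F$ definable in $\Ranexp$ with $\limsup_kk^\beta\mathcal{E}_k=\infty$ for all $\beta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step~1.} Let $\mathcal{B}$ be a closed subspace of the Banach algebra of real power series $H(u,v)=\sum H_{ab}u^av^b$ with norm $\|H\|:=\sum|H_{ab}|2^{a+b}$. For $|s|\le1$, write $H[s]:=H(s,|s|^{\sqrt2})$. This function is $C^1$, and both it and its derivative are bounded by $\|H\|$.

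Let $\mathcal{U}:=\{H\in\mathcal{B}:\|H\|<\frac12\}$. For $H\in\mathcal{U}$, the map $s\mapsto s+H[s]$ has derivative at least $\frac12$, and its range contains a neighborhood of $A$. Let $s_H$ be its inverse. For an odd, strictly increasing $C^1$ function $\varphi$, define $F_H:=\varphi\circ s_H$. Then $F_H$ is strictly increasing, and $x^\dagger=H[0]$. Differentiating $s_{H+t\chi}$ implicitly in $t\in[0,1]$, we obtain, for $H,H+\chi\in\mathcal{U}$,
\begin{equation}\label{eq:perturb}
  \sup_A|F_{H+\chi}-F_H|\le2\sup_{|s|\le1}|\varphi'(s)\chi[s]|.
\end{equation}

\emph{Step~2.} If two pseudo-gradients differ by at most $\zeta$, the laws of the first $k$ iterations have Kullback--Leibler divergence at most $k\zeta^2/2$, by the chain rule. By Pinsker's inequality, their total variation distance is at most $\zeta\sqrt k/2$. In particular, $\mathcal{E}_k(H)$ is continuous on $\mathcal{U}$.

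Given numbers $b_{jk}$, suppose that $\mathcal{U}$ is covered by the relatively closed sets
\[
  \mathcal{U}_j:=\{H\in\mathcal{U}:\mathcal{E}_k(H)\le b_{jk}\text{ for all }k\ge j\},\quad j\ge1.
\]
By Baire's theorem, some $\mathcal{U}_j$ contains a ball, with center $H$. Let $\eta_k>0$ and $\chi_k\in\mathcal{B}$ satisfy $\chi_k[0]=1$ and, for large $k$,
\begin{equation}\label{eq:bump}
  \eta_k\|\chi_k\|\to0,\qquad2\eta_k\sup_{|s|\le1}|\varphi'(s)\chi_k[s]|\le k^{-1/2}.
\end{equation}
For large $k$, both $H$ and $H+\eta_k\chi_k$ lie in $\mathcal{U}_j$. Their equilibria are $\eta_k$ apart and, by \eqref{eq:perturb}, their laws are within total variation distance $\frac12$. For one of them, the error is thus at least $\eta_k/2$ with probability at least $\frac14$. Hence,
\begin{equation}\label{eq:lecam}
  \eta_k^2\le16\,b_{jk}\quad\text{for all large }k.
\end{equation}
In each case below we contradict \eqref{eq:lecam}. Some $H\in\mathcal{U}$ then lies in no $\mathcal{U}_j$, which is the claim.

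\emph{Step~3.} For~\ref{low:affine}), let $\mathcal{B}$ consist of the constants, $\varphi(s)=s$ and $b_{jk}=1/(100k)$. Take $\chi_k=1$ and $\eta_k=1/(2\sqrt k)$.

For~\ref{low:an}), let $\mathcal{B}$ consist of the series in $u$ alone, and let $\varphi(s)=s^{2c+1}$ with an integer $c>\kappa/4$. Then $F_H$ is analytic near $A$. Let $b_{jk}=j(\log k)^\kappa/k$, $D:=(\log k)/(16c)$ and
\[
  \chi_k:=\Big(\frac{\sin Du}{Du}\Big)^{2c},\qquad\eta_k:=\frac{D^{2c}}{(4c+2)\sqrt k}.
\]
We have $\|\chi_k\|\le e^{4cD}=k^{1/4}$ and $|\varphi'(s)\chi_k[s]|\le(2c+1)D^{-2c}$, so \eqref{eq:bump} holds. But $\eta_k^2$ is of order $(\log k)^{4c}/k$, contrary to \eqref{eq:lecam}.

\emph{Step~4.} For~\ref{low:anexp}), let $\mathcal{B}$ be the whole algebra, $\varphi(s)=\operatorname{sign}(s)e^{-1/|s|}$ and $b_{jk}=k^{-1/j}$. Then $F_H$ is definable in $\Ranexp$.

For an integer $D\ge1$, let $0=\lambda_0<\cdots<\lambda_K\le4D$ be the numbers $2a+\sqrt2\,b$ with integers $0\le a,b\le D$, so that $K=D^2+2D$. They are at least $1/(2D)$ apart, because $|2a+\sqrt2\,b|\,|2a-\sqrt2\,b|\ge2$ for all integers $(a,b)\neq(0,0)$. Define the polynomial $\chi\in\mathcal{B}$ by
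\[
  \chi[s]:=\prod_{l=1}^K(-\lambda_l)\sum_{i=0}^K\frac{|s|^{\lambda_i}}{\prod_{l\neq i}(\lambda_i-\lambda_l)},
\]
where $|s|^{2a+\sqrt2b}$ stands for $u^{2a}v^b$. Then $\chi[0]=1$. We have $\prod_{l\ne i}|\lambda_i-\lambda_l|\ge(2D)^{-K}i!\,(K-i)!$ and $K!\ge(D^2/e)^K$, so
\begin{equation}\label{eq:chinorm}
  \|\chi\|\le8^D\,\frac{(16D^2)^K}{K!}\le90^K.
\end{equation}
The sum defining $\chi[s]$ is a divided difference of order $K$ of $\lambda\mapsto|s|^\lambda$. The mean value theorem for divided differences gives, for $0<|s|\le1$,
\begin{equation}\label{eq:chismall}
  |\chi[s]|\le\frac{(4D\log(1/|s|))^K}{K!}\le\Big(\frac{11\log(1/|s|)}{D}\Big)^K.
\end{equation}

With $j$ from Step~2, take $\eta_k:=k^{-1/(4j)}$, and let $\chi_k$ be the polynomial $\chi$ for the largest $D$ with $90^K\le k^{1/(8j)}$. Then $K$ is of order $\log k$, $D$ is of order $\sqrt{\log k}$, and $\eta_k\|\chi_k\|\to0$ by \eqref{eq:chinorm}. Let $k$ be large. For $|s|\le1/\log k$, we have $\varphi'(s)\le(\log k)^2/k$ and $\eta_k|\chi_k[s]|\le1$. For $|s|\ge1/\log k$, we have $\varphi'(s)\le1$, and \eqref{eq:chismall} bounds $|\chi_k[s]|$ by $(11\log\log k/D)^K$, which decays faster than any power of $k$. Thus, \eqref{eq:bump} holds. But $\eta_k^2=k^{-1/(2j)}$, contrary to \eqref{eq:lecam}.
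\end{proof}

Theorems~\ref{thm:an}, \ref{thm:closed} and~\ref{thm:lower} answer Problem~\ref{prob:main}. The best rate is $1/k$ for closed-form games. For subanalytic games, it is $1/k$ times a game-dependent power of $\log k$. For $\Ranexp$, there is no polynomial rate, so o-minimality alone does not suffice.

\section{Examples}\label{sec:examples}

The following calculations illustrate the two obstacles of Section~\ref{sec:intro}.

\begin{example}[Flat imbalance charges]\label{ex:flat}
In the load allocation game of \cite{TH}, let $A=[0,3]^2$ and let the demand be $d\in(0,1]$. Replace the quadratic imbalance charge by one with derivative $\varphi$, so that $F(x)=\varphi(x_1+x_2-d)\,(1,1)$. The emission limit is then inactive at $x^\dagger=\frac d2(1,1)$, and $x(\varepsilon)=\frac{d-s}2(1,1)$, where $\varphi(s)=\varepsilon(d-s)/2$.

For $\varphi(s)=s^c$ with odd $c$, the bias $\|x(\varepsilon)-x^\dagger\|$ is of order $\varepsilon^{1/c}$. For $\varphi(s)=\operatorname{sign}(s)e^{-1/|s|}$, it is of order $1/\log(1/\varepsilon)$. With the schedules $\varepsilon_k\sim k^{-b}$, $b<\frac12$, of \cite{TH}, the squared bias is of order $k^{-2b/c}$ and $(\log k)^{-2}$, respectively. In the first case, Algorithm~\ref{alg:main} attains $(\log k)^\kappa/k$. In both cases, Theorem~\ref{thm:closed} for $\Rexp$ gives $1/k$, without knowledge of $d$ or $\varphi$.
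\end{example}

\begin{example}[Selection of the wrong equilibrium]\label{ex:order}
Let $A=[0,1]\times[1,2]$, $F\equiv(-1,0)$ and $g_1(x)=x_1^2/x_2$. Then $Z^\star=S=\{0\}\times[1,2]$ and $x^\dagger=(0,1)$. The linear error bound fails, since $g_1(x)\le\dist(x,S)^2$ on $A$. The point $x(\varepsilon,\mu)$ minimizes
\[
  -x_1+\frac\varepsilon2\|x\|^2+\frac{x_1^4}{2\mu x_2^2}
\]
over $A$. For small $\varepsilon$ and $\mu$, it satisfies $2x_1^3=\mu x_2^2(1-\varepsilon x_1)$, so $x_1$ is of order $\mu^{1/3}$. The partial derivative in $x_2$ at this point is $\varepsilon x_2-x_1(1-\varepsilon x_1)/(2x_2)$.

Along $\mu=\varepsilon$ or $\mu=\varepsilon^2$, this derivative is eventually negative, and $x(\varepsilon,\mu)$ tends to $(0,2)$, the v-GNE of \emph{largest} norm. Along $\mu=\varepsilon^j$ with $j\ge4$, it tends to $x^\dagger$. Extrapolation cannot repair a wrong choice of curve, which is why Algorithm~\ref{alg:main} uses several curves.
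\end{example}

\section{Conclusion}\label{sec:conclusion}

For subanalytic and closed-form monotone games, selecting the minimum-norm v-GNE from noisy evaluations is asymptotically as fast as solving a strongly monotone game, up to unavoidable logarithms in the first case. This holds however degenerate the equilibria and the constraints are, and it fails in $\Ranexp$. The results are asymptotic, and their constants can be very large. It remains open to find the best exponent $\kappa$ for a given type of singularity, and to attain the rate of Theorem~\ref{thm:closed} with efficient post-processing.

\begin{thebibliography}{99}

\bibitem{facchinei2007vi} F.~Facchinei, A.~Fischer, and V.~Piccialli, ``On generalized Nash games and variational inequalities,'' \emph{Oper. Res. Lett.}, vol.~35, 2007.

\bibitem{TH} T.~Tatarenko and L.~W. Hacker, ``Tikhonov regularization for monotone v-GNE problems with non-linear constraints,'' arXiv:2611.36188.

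\bibitem{IJT} A.~N. Iusem, A.~Jofr\'e, and P.~Thompson, ``Incremental constraint projection methods for monotone stochastic variational inequalities,'' \emph{Math. Oper. Res.}, vol.~44, 2019.

\bibitem{SY} S.~Samadi and F.~Yousefian, ``Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities,'' \emph{SIAM J. Optim.}, vol.~35, 2025.

\bibitem{BCCH} R.~I. Bo\c{t}, E.~Chenchene, E.~R. Csetnek, and D.~A. Hulett, ``Fast diagonal methods for hierarchical variational inequalities,'' arXiv:2612.45819.

\bibitem{TLB} T.~Tatarenko, P.~Latafat, and A.~Bemporad, ``A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints,'' arXiv:2611.10172.

\bibitem{RS} A.~Ramdas and A.~Singh, ``Optimal rates for first-order stochastic convex optimization under Tsybakov noise condition,'' arXiv:1207.3012.

\bibitem{ZCDL} Y.~Zhu, S.~Chatterjee, J.~Duchi, and J.~Lafferty, ``Local minimax complexity of stochastic convex optimization,'' arXiv:1605.07596.

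\bibitem{FM} A.~V. Fiacco and G.~P. McCormick, \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}. Wiley, 1968.

\bibitem{Bach} F.~Bach, ``On the effectiveness of Richardson extrapolation in machine learning,'' arXiv:2002.02835.

\bibitem{MSW} A.~P. Morgan, A.~J. Sommese, and C.~W. Wampler, ``A power series method for computing singular solutions to nonlinear analytic systems,'' \emph{Numer. Math.}, vol.~63, 1992.

\bibitem{Lepski} O.~V. Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, 1990.

\bibitem{Cover} T.~M. Cover, ``On determining the irrationality of the mean of a random variable,'' \emph{Ann. Statist.}, vol.~1, 1973.

\bibitem{DP} A.~Dembo and Y.~Peres, ``A topological criterion for hypothesis testing,'' \emph{Ann. Statist.}, vol.~22, 1994.

\bibitem{Sontag} E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, 2002.

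\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{FaccPang} F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{vdD} L.~van~den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.

\bibitem{Wilkie} A.~J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9, 1996.

\bibitem{Speissegger} P.~Speissegger, ``The Pfaffian closure of an o-minimal structure,'' \emph{J. Reine Angew. Math.}, vol.~508, 1999.

\bibitem{CLR} G.~Comte, J.-M. Lion, and J.-P. Rolin, ``Nature log-analytique du volume des sous-analytiques,'' \emph{Illinois J. Math.}, vol.~44, 2000.

\bibitem{DMM} L.~van~den Dries, A.~Macintyre, and D.~Marker, ``The elementary theory of restricted analytic fields with exponentiation,'' \emph{Ann. of Math.}, vol.~140, 1994.

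\end{thebibliography}

\appendix

\section*{Proof of Lemma~\ref{lem:cusp}}

A \emph{term} is a function built from coordinates and real constants by sums, products, reciprocals, roots and restricted analytic functions. The reciprocal of zero and the roots of negative numbers are set to zero. By \cite[Cor.~2.15]{DMM}, for every scalar function definable in $\Ran$, there are finitely many terms such that, at each point, the function equals one of them.

\emph{Step~1.} Call the substitution \eqref{eq:chart} the \emph{chart} $(p,q)$, and call the images of the small cubes $(0,\rho)^d$ its \emph{cusps}. A chart $(p',q')$ is \emph{finer} if $p'\ge p$ and $q$ divides $q'$. Any two charts have a common finer one. In a finer chart,
\[
  u_1=(u_1')^{q'/q},\qquad u_i=\delta_{i-1}^{(p'-p)/q}(u_i')^{q'/q}\quad(i\ge2),
\]
and these are nonconstant monomials in $u'$. Hence, every old cusp contains a new one, and a convergent series in $u$ is a convergent series in $u'$ with the same constant term.

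Order $\Q^d$ by letting $\gamma\succ0$ if the last nonzero entry of $\gamma$ is positive. The exponent of $u_i$ in $\delta^\gamma$ is $q\sum_{l\ge i}\gamma_lp^{l-i}$. Therefore,
\begin{enumerate}
  \item[(M)] if $\gamma\succ0$, then $\delta^\gamma$ is a nonconstant monomial in $u$, with nonnegative integer exponents, in every sufficiently fine chart.
\end{enumerate}

\emph{Step~2.} Call a function \emph{prepared} if, on some cusp, it is zero or equals $\delta^\gamma V(u)$, with $\gamma\in\Q^d$, $V$ convergent and $V(0)\ne0$. Such a function is continuous and of constant sign on a smaller cusp. We need two facts.

(a) If $\Psi$ is convergent, then $\delta^\gamma\Psi(u)$ is prepared. Indeed, let $\Psi\ne0$. By Dickson's lemma, its support has finitely many componentwise minimal elements $\beta$, so $\Psi=\sum_\beta u^\beta V_\beta$ with $V_\beta$ convergent and $V_\beta(0)\neq0$. The $u^\beta$ are distinct rational powers of $\delta$. Factor out the one with the smallest exponent and apply (M).

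(b) A prepared function that is bounded on a cusp is a convergent series in a finer chart. Indeed, if $\gamma\prec0$, then (M) applied to $-\gamma$ shows that $\delta^\gamma V$ is unbounded on every cusp. So $\gamma=0$ or $\gamma\succ0$, and (M) gives the claim.

\emph{Step~3.} Every term is prepared, by induction. This is clear for coordinates, constants, products, reciprocals and roots. For a sum, factor out the power of $\delta$ with the smaller exponent, and use (M) and (a). Finally, let $h$ be restricted analytic and $t_1,\ldots,t_e$ be prepared. The functions $t_i\pm1$ are prepared, so, on some cusp, $(t_1,\ldots,t_e)$ stays either outside $[-1,1]^e$ or inside it. In the first case, $h(t_1,\ldots,t_e)=0$. In the second case, by (b), the $t_i$ are convergent series whose constant terms form a point of $[-1,1]^e$. Then $h(t_1,\ldots,t_e)$ is a convergent series, and (a) applies.

\emph{Step~4.} Consider one component of $f$ and its finitely many terms. These terms and their differences are prepared. On a common cusp, they are thus continuous, and any two agree everywhere or nowhere. Since the cusp is connected and $f$ is continuous, the component coincides there with a single term. By (b), it is a convergent series in a finer chart. A common finer chart for the $n$ components gives the lemma.
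\hfill$\blacksquare$

\end{document}
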